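# Predefined-time stabilization of a perturbed chain of integrators with bounded gain and nearly minimal peak control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of $n$ integrators with a matched disturbance of known bound $L$, and a desired Upper Bound of the Settling Time (*UBST*) $T_c$. Any causal controller that meets this deadline from the state $x_0$ needs a worst-case peak input of at least $L+M(x_0,T_c)$, where $M$ is the least open-loop amplitude for the unperturbed plant. For every $\varepsilon>0$, we construct a memoryless, discontinuous, non-autonomous state feedback whose peak input is at most $L+(1+\varepsilon)M(x_0,T_c)$ for all $x_0$. Its gain is bounded, in the sense that the input is bounded by a continuous function of the state, uniformly in time. Its worst-case settling time is exactly $T_c$ for every $x_0\neq0$. Its peak input is the least possible among all causal controllers that meet the deadline and obey the same state-dependent bound.

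We also show that $\varepsilon=0$ is impossible with bounded gain, and that no autonomous static feedback achieves any finite $\varepsilon$. For gains of the form $K\kappa(\|x\|)$, with $\kappa$ nondecreasing and satisfying an integral condition, the infimal $\varepsilon$ is of order $\log K/K$ as $K\to\infty$.

## 1. Introduction

A fixed-time controller brings the state to the origin within a time that does not depend on the initial condition [2]. Autonomous designs [2, 3] do so with an input that grows faster than linearly in the state. Prescribed-time designs [4] can be linear in the state, but their gain diverges at the deadline, which makes them fragile under measurement noise [5].

Gómez-Gutiérrez [1] combined the two approaches for a perturbed chain of integrators. His main theorem rescales an auxiliary controller by a time-varying gain, so that a chosen $T_c$ becomes a *UBST*. If the auxiliary controller is fixed-time with a known *UBST*, the gain is bounded, and the slack in $T_c$ can be reduced by accepting a larger gain. Related bounded-gain designs appear in [6, 7]. A simulation in [1] shows a smaller input after the redesign, but no bound on the input is proved. In fact, the bounded-gain controllers of [1] still command an initial input that is superlinear in $x_0$ (Remark 3).

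Other works fix the settling time by using the initial state [8, 9], artificial delays [10], or extra controller states for plants of order one and two [11]. Xie and Zhou [12] handle input saturation semi-globally, for unperturbed plants, with a singular gain and a sufficiently late deadline. Abdel Aal et al. [13] derive limits on gains over unrestricted classes of vector fields, and point out that limits for a given plant and limits on the input are separate questions. To our knowledge, the least peak input compatible with a deadline and a bounded gain has not been determined before.

For the plant of [1], of any order, we give a controller with the following properties:

1. it is a function of $(t,x)$ with bounded gain, and no auxiliary controller has to be supplied;
2. its worst-case settling time is exactly $T_c$ from every nonzero initial state, so there is no slack;
3. from every initial state, its worst-case peak input is within a prescribed factor $1+\varepsilon$ of the best possible, even among controllers with memory or singular gains;
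4. among causal controllers with the same state-dependent input bound, it is exactly optimal.

We also prove that the loss $\varepsilon$ cannot be removed, and we find its order in terms of the gain.

Several ingredients are classical. The dual formula for the least amplitude comes from minimum-effort control [14]. Feedback defined implicitly by nested sets goes back to Korobov [15]. Steering along a supporting normal, and the matching worst-case disturbance, come from linear differential games [16]. Nested tubes indexed by a control level are used in [17], and robust time-optimal sliding mode laws in [18]. Without a restriction on the gain, these ideas lead to a minimum-amplitude feedback that is singular at the deadline. What we add is a truncation of the amplitude that removes the singularity globally, a proof that the resulting feedback is exactly optimal for all its Filippov solutions, and the trade-off between gain and peak input.

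**Notation.** $\mathbb R_+=[0,\infty)$, $\|\cdot\|$ is the Euclidean norm, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. The initial time is $t_0$, and $t_c=t_0+T_c$ is the deadline.

Section 2 gives the definitions and a universal lower bound. Section 3 presents the controller, its optimality and the trade-off. Section 4 contains examples, and Section 5 concludes.

## 2. Preliminaries

We study the system
$$\dot x=Ax+B(u+\delta),\qquad Ax=(x_2,\dots,x_n,0)^T,\quad B=e_n. \tag{1}$$
A disturbance $\delta$ is *admissible* if it is measurable and $|\delta(t)|\le L$, where $L\ge0$ is known. Our lower bounds apply to the following broad class of controllers.

**Definition 1** (Causal controller). A causal controller started from the state $\xi$ at time $t_1$ is a nonempty set of triples $(\delta,u,x)$ on $[t_1,\infty)$, called *responses*. In each response, $\delta$ is admissible, $u$ is locally integrable, and $x$ solves (1) with $x(t_1)=\xi$. We require the following: if $(\delta,u,x)$ is a response, $t\ge t_1$, and an admissible $\delta'$ equals $\delta$ on $[t_1,t)$, then there is a response $(\delta',u',x')$ with $x'=x$ on $[t_1,t]$.

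This covers static, dynamic, delayed and sampled feedback, as well as controllers that measure the current disturbance. Taking $t=t_1$ shows that every admissible disturbance has a response.

**Definition 2** (Settling time and effort). The *settling time* $T(\xi,t_1)$ is the infimum of the $s\ge0$ such that $x$ vanishes on $[t_1+s,\infty)$ in all responses. The *effort* $E(\xi,t_1)$ is the supremum of $\operatorname{ess\,sup}_t|u(t)|$ over all responses. A closed loop is *fixed-time stable* if the origin is Lyapunov stable, uniformly in $t_1\ge t_0$ and in $\delta$, and $T$ is bounded. Any upper bound of $T$ is a *UBST*.

As in [1], the settling time is a worst case over the disturbances.

**Definition 3** (Bounded gain). A controller has *bounded gain* if there is a locally bounded $G:\mathbb R^n\to\mathbb R_+$ such that $|u(t)|\le G(x(t))$ almost everywhere, in all responses from all initial states.

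The controllers of [1] have this property when their time-varying gain is bounded and their autonomous parts are locally bounded. No Lipschitz continuity is implied.

### 2.1. Least-amplitude steering

For $p\in\mathbb R^n$ let
$$\pi_p(r)=p^Te^{-Ar}B=\sum_{i=1}^n p_i\frac{(-r)^{n-i}}{(n-i)!}.$$
If $p\ne0$, this is a nonzero polynomial of degree less than $n$, and $\pi_p(0)=p_n$. Variation of constants gives, for $s$ of either sign,
$$p^Te^{-As}x(t+s)=p^Tx(t)+\int_0^s\pi_p(r)\,(u+\delta)(t+r)\,dr. \tag{2}$$
For $s>0$ define the norm
$$M(x,s)=\max_{p\neq0}\frac{p^Tx}{\int_0^s|\pi_p(r)|\,dr}. \tag{3}$$
It is the least amplitude of an input that steers $x$ to the origin in time $s$ when $\delta\equiv0$ [14]. Our proofs use only formula (3).

Rescaling $r$ shows that $M(x,s)=M(y,1)$ with $y_i=s^{-(n-i+1)}x_i$. Hence there is a constant $C_n\ge1$ such that
$$M(x,s)\le C_n\sum_{i=1}^n s^{-(n-i+1)}|x_i|,\qquad M(e_1,s)=s^{-n}M(e_1,1). \tag{4}$$

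**Lemma 1.** *Consider a causal controller started from $\xi$ at time $t_1$. Suppose that all responses satisfy $x(t_2)=0$ and $|u(t)|\le L+b(t)$ almost everywhere on $[t_1,t_2]$, where $t_2>t_1$ and $b$ is bounded and measurable. Then every response satisfies*
$$p^Tx(t)\le\int_0^{t_2-t}|\pi_p(r)|\,b(t+r)\,dr\qquad\text{for all } p\in\mathbb R^n,\ t\in[t_1,t_2]. \tag{5}$$
*In particular, every causal controller with $T(x_0,t_0)\le T_c$ has*
$$E(x_0,t_0)\ge L+M(x_0,T_c). \tag{6}$$

*Proof.* Keep the disturbance up to time $t$, and continue it by $\delta(t+r)=L\operatorname{sign}\pi_p(r)$. Some response to this disturbance passes through $x(t)$. Along it, $\pi_p(r)(u+\delta)(t+r)\ge-|\pi_p(r)|\,b(t+r)$. Now (2) with $s=t_2-t$ gives (5). If $E$ is finite, the choice $b=E-L$ gives (6). ∎

## 3. Main Result

Our goal is to approach (6) for all $x_0$ at once, with one feedback of bounded gain. The controller will use the smallest amplitude that still meets the deadline, subject to one restriction: when the remaining time is $s$, the amplitude may exceed $L$ by at most $w(s)$. The function $w$ is the design parameter.

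**Assumption 1.** $0<T_f<T_c$, and $w:[0,T_f)\to\mathbb R_+$ is continuous and strictly increasing, with
$$\int_0^{T_f}(T_f-s)^{n-1}w(s)\,ds=\infty. \tag{7}$$

Such a function exists for every $T_f$, for instance $w(s)=(T_f-s)^{-n}$. By (7), $w(s)\to\infty$ as $s\uparrow T_f$. We put $w(s)=\infty$ for $s\ge T_f$, write $w_m=\min\{m,w\}$, and define
$$h_m(s,p)=\int_0^s|\pi_p(r)|\,w_m(s-r)\,dr,\qquad \mathcal C_m(s)=\{x:\ p^Tx\le h_m(s,p)\text{ for all }p\}. \tag{8}$$
Here $m,s\in\mathbb R_+$, and we also allow $m=\infty$ when $s<T_f$. The set $\mathcal C_m(s)$ consists of the states that can be steered to the origin in time $s$ with amplitude at most $w_m$ of the remaining time.

The function $h$ is continuous in its arguments, nondecreasing in $m$ and $s$, and convex and positively homogeneous in $p$. For $p\neq0$, the polynomial $\pi_p$ has finitely many zeros, so that:

- $h_m(s,p)$ is strictly increasing in $s$ if $m>0$;
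- for $s>0$, it is strictly increasing in $m$ while $m\le w(s)$, and equals $h_\infty(s,p)$ for $m\ge w(s)$.

For $t\ge t_0$ define
$$\begin{aligned}\theta(x)&=\min\{s\in[0,T_f):x\in\mathcal C_\infty(s)\},& H(x)&=w(\theta(x)),\\ S(t,x)&=\max\{t_c-t,\ \theta(x)\},& \mu(t,x)&=\min\{m\ge0:x\in\mathcal C_m(S(t,x))\}.\end{aligned} \tag{9}$$
Thus $S$ is the time left until the deadline, extended when the deadline can no longer be guaranteed. Note that $S\le T_c$. For $x\neq0$, let
$$N(t,x)=\{p:\ \|p\|=1,\ p^Tx=h_{\mu}(S,p)\}$$
be the set of unit outer normals of $\mathcal C_\mu(S)$ at $x$. Put $\sigma(t,x)=1$ if $p_n>0$ for all $p\in N(t,x)$, put $\sigma(t,x)=-1$ if $p_n<0$ for all $p\in N(t,x)$, and put $\sigma(t,x)=0$ otherwise. The proposed controller is
$$u(t,x)=-\big(L+\mu(t,x)\big)\,\sigma(t,x)\quad(x\ne0),\qquad u(t,0)=0. \tag{10}$$

**Lemma 2.** *Under Assumption 1, the following hold.*

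1. *$\theta$ is well defined and continuous. It vanishes only at $0$, and $\theta(x)\to T_f$ as $\|x\|\to\infty$.*
2. *For $x\ne0$, $\mu$ is well defined and continuous, $N(t,x)$ is nonempty, and $0<\mu\le H(x)\le w(S)$. Moreover, $\mu=w(S)$ if and only if $\theta(x)\ge t_c-t$.*
3. *The sets $\{\sigma=1\}$ and $\{\sigma=-1\}$ are open. If $\sigma(t,x)=0$, then some $p\in N(t,x)$ has $p_n=0$.*
4. *$\mu(t,x)S(t,x)\to0$ as $x\to0$, uniformly in $t\ge t_0$.*

*Proof.* 1. For $p\ne0$, $|\pi_p(r)|$ is at least a positive multiple of $r^{n-1}$ for small $r>0$. By (7) and monotone convergence, $h_\infty(s,p)\uparrow\infty$ as $s\uparrow T_f$. By compactness, this divergence is uniform on $\|p\|=1$. Hence
$$\Phi(s,x)=\max_{\|p\|=1}\big(p^Tx-h_\infty(s,p)\big)$$
is continuous and decreases strictly in $s$ from $\|x\|$ to $-\infty$. Its unique zero is $\theta(x)$, which is therefore continuous and vanishes only at $x=0$. The limit holds because each $\mathcal C_\infty(s)$ is bounded.

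2\. The function $\Psi(m)=\max_{\|p\|=1}(p^Tx-h_m(S,p))$ is continuous in $(m,t,x)$ and strictly decreasing for $m\le w(S)$, and $\Psi(0)=\|x\|>0$. Since
$$x\in\mathcal C_\infty(\theta(x))=\mathcal C_{H(x)}(\theta(x))\subset\mathcal C_{H(x)}(S),$$
we have $\Psi(H(x))\le0$. So $\mu$ is the unique zero of $\Psi$ in $[0,H(x)]$, it is positive, and $N$ is nonempty. If $(t^k,x^k)\to(t,x)$, the sequence $\mu(t^k,x^k)$ is bounded and each of its limit points is a zero of $\Psi$ in $[0,H(x)]$. This proves continuity. If $S=\theta(x)$, then $\Psi(w(S))=\Phi(\theta(x),x)=0$, so $\mu=w(S)$. If $S>\theta(x)$, then $\mu\le H(x)<w(S)$.

3\. The map $N$ has a closed graph and takes values in the unit sphere, which gives openness. If $\sigma=0$, some convex combination $p$ of two elements of $N$ has $p_n=0$. We have $p^Tx>0$, so $p\neq0$. Convexity of $h$ gives $p^Tx\ge h_\mu(S,p)$, and the reverse inequality holds because $x\in\mathcal C_\mu(S)$. Thus $p/\|p\|\in N$.

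4\. Fix $d>0$. If $S\le d$, then $\mu S\le dH(x)$. If $S>d$, then $\|x\|\ge\min_{\|p\|=1}h_\mu(d,p)$. The right side is nondecreasing in $\mu$ and positive for $\mu>0$, so in this case $\mu\to0$ uniformly as $x\to0$. Hence $\limsup_{x\to0}\sup_t\mu S\le d\,w(0)$, and $d$ is arbitrary. ∎

We now specify the solutions of the closed loop. Let
$$U(t,x)=\begin{cases}\{-(L+\mu)\sigma\}&\text{if }x\ne0,\ \sigma\ne0,\\ [-L-\mu,\ L+\mu]&\text{if }x\neq0,\ \sigma=0,\\ [-L-w(0),\ L+w(0)]&\text{if }x=0.\end{cases}$$
A *solution* of (1), (10) is a solution of (1) with $u(t)\in U(t,x(t))$ almost everywhere. By Lemma 2, $U$ is upper semicontinuous with nonempty compact convex values. Therefore solutions exist locally for every admissible $\delta$, and they can be continued while they stay bounded [19]. They include all Filippov solutions of (10). We do not need uniqueness.

The next lemma replaces the usual Lyapunov computation, which is unavailable because the sets (8) can have corners.

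**Lemma 3.** *On any interval on which a solution of (1), (10) does not vanish, the functions $t+S(t,x(t))$ and $\mu(t,x(t))$ are nonincreasing.*

*Proof.* Write $S(t)$ and $\mu(t)$ for the values along the solution. We use the following criterion. A continuous function $f$ on an interval is nonincreasing if, at every $t$ other than the left endpoint and for every $\gamma\in(0,1)$,
$$f(t-\eta)\ge f(t)-\gamma\eta\qquad\text{for all small }\eta>0. \tag{11}$$
Indeed, on a compact subinterval, $f(t)-2\gamma t$ can then attain its maximum only at the left endpoint, and we let $\gamma\to0$.

*Step 1: a backward estimate.* Fix $t$, and put $S=S(t)$ and $m=\mu(t)$. Choose $p\in N(t,x(t))$, with $p_n=0$ if $\sigma(t,x(t))=0$. Let $q_\eta=e^{A^T\eta}p$, so that $\pi_{q_\eta}(r)=\pi_p(r-\eta)$. By (2),
$$q_\eta^Tx(t-\eta)=h_m(S,p)-\int_{-\eta}^0\pi_p(r)\,(u+\delta)(t+r)\,dr.$$
If $\sigma=0$, the integral is $O(\eta^2)$, because $\pi_p(0)=0$ and $u$ is locally bounded. If $\sigma=\pm1$, then for small $|r|$ the sign of $\pi_p(r)$ is $\sigma$, and $u(t+r)=-(L+\mu(t+r))\sigma$ by Lemma 2(3). The integrand is then at most $-|\pi_p(r)|\,\mu(t+r)$. In both cases,
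$$q_\eta^Tx(t-\eta)\ge h_m(S,p)+m|p_n|\eta-o(\eta). \tag{12}$$

*Step 2: the function $f(t)=t+S(t)$.* We always have $f\ge t_c$, so (11) holds wherever $f(t)=t_c$. At any other time, $S=\theta(x(t))$, $m=w(S)$ and $h_m(S,p)=h_\infty(S,p)$.

Choose $0<a<b<S$ such that $|\pi_p|\ge c_0>0$ on $[a,b]$. As $d\downarrow0$,
$$h_\infty(S,p)-h_\infty(S-d,p)\ge c_0\int_a^b\big[w(S-r)-w(S-d-r)\big]dr=c_0\big[w(S-a)-w(S-b)\big]d+o(d).$$
For small $d$, this is at least $c_1d$ with some $c_1>0$. Consequently,
$$\begin{aligned}h_\infty(S+\eta-\gamma\eta,q_\eta)&=\int_{-\eta}^0|\pi_p(r)|\,w(S-\gamma\eta-r)\,dr+h_\infty(S-\gamma\eta,p)\\&\le m|p_n|\eta+h_\infty(S,p)-c_1\gamma\eta+o(\eta).\end{aligned}$$
Comparing with (12), we get $x(t-\eta)\notin\mathcal C_\infty(S+\eta-\gamma\eta)$ for small $\eta$. So $S(t-\eta)\ge\theta(x(t-\eta))>S+\eta-\gamma\eta$, which is (11).

*Step 3: the function $\mu(t)$.* Suppose first that $m<w(S)$ at time $t$. Then $\theta(x(t))<t_c-t$, so $S(t-\eta)=S+\eta$ for small $\eta$. Choose $a\in(0,S)$ with $w(S-a)\ge m$. Then
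$$\begin{aligned}h_{m-\gamma\eta}(S+\eta,q_\eta)&=(m-\gamma\eta)\int_{-\eta}^0|\pi_p|+h_{m-\gamma\eta}(S,p)\\&\le m|p_n|\eta+h_m(S,p)-\gamma\eta\int_0^a|\pi_p|+o(\eta).\end{aligned}$$
By (12), $\mu(t-\eta)>m-\gamma\eta$ for small $\eta$. Thus $\mu$ satisfies (11) at all times at which $\mu(t)<w(S(t))$.

Now suppose that $\mu(t')<\mu(t'')$ for some $t'<t''$. Let $\bar t$ be the first time after $t'$ at which $\mu(\bar t)=\mu(t'')$. By Step 2, $S$ is decreasing, so on $[t',\bar t)$ we have
$$\mu(t)<\mu(t'')\le w(S(t''))\le w(S(t)).$$
Hence $\mu$ is nonincreasing on $[t',\bar t)$. By continuity $\mu(\bar t)\le\mu(t')$, a contradiction. ∎

The next lemma is the converse: no controller with the same input bound can succeed from outside the sets (8).

**Lemma 4.** *Let $0<m<\infty$ and $t_2>t_1$. Suppose that all responses of a causal controller started from $\xi$ at time $t_1$ satisfy $x(t_2)=0$ and $|u(t)|\le L+\min\{m,H(x(t))\}$ almost everywhere. Then $\xi\in\mathcal C_m(t_2-t_1)$.*

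*Proof.* Let $D$ be the set of $d\ge0$ such that $x(t)\in\mathcal C_m(t_2-t+d)$ for all responses and all $t\in[t_1,t_2]$. This set is closed. It contains $T_f$, by (5) with $b=m$, because $w_m(s+T_f-r)=m$ for $r\le s$.

Let $d=\min D$, and suppose that $d>0$. If $t_2-t+d<T_f$, then $\theta(x(t))\le t_2-t+d$, since $\mathcal C_m\subset\mathcal C_\infty$. Otherwise $w_m(t_2-t+d)=m$. In either case, all responses satisfy $|u(t)|\le L+w_m(t_2-t+d)$. Applying (5) with this bound, and writing $s=t_2-t$, we obtain
$$p^Tx(t)\le h_m(s+d,p)-\int_s^{s+d}|\pi_p(r)|\,w_m(s+d-r)\,dr.$$
The last integral is continuous and positive on the compact set $\{0\le s\le t_2-t_1,\ \|p\|=1\}$, so it has a positive minimum there. By uniform continuity of $h_m$ on compact sets, some $d'<d$ also belongs to $D$. This is a contradiction, so $d=0$. ∎

**Theorem 1.** *Let Assumption 1 hold. Then all solutions of (1), (10) are defined for all future times, and the following statements are true.*

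1. *The gain is bounded: $|u|\le L+H(x)$, where $H$ is continuous and independent of $t$.*
2. *The closed loop is fixed-time stable. For all $t_1\ge t_0$ and $\xi\neq0$,*
$$T(\xi,t_1)=S(t_1,\xi),\qquad E(\xi,t_1)=L+\mu(t_1,\xi).$$
*In particular, $T(x_0,t_0)=T_c$ for every $x_0\neq0$.*
3. *Every causal controller with $T(x_0,t_0)\le T_c$ whose responses satisfy $|u(t)|\le L+H(x(t))$ has effort at least $L+\mu(t_0,x_0)$.*
4. *For every $x_0$,*
$$M(x_0,T_c)\le\mu(t_0,x_0)\le M(x_0,T_c-T_f)\le\frac{M(x_0,T_c)}{1-n^2T_f/T_c}, \tag{13}$$
*where the last inequality requires $n^2T_f<T_c$.*

*Proof.* Item 1 follows from Lemma 2 and the definition of $U$.

*Stability and upper bounds.* Let $\beta=\max_{0\le r\le T_c}\|e^{-Ar}B\|$. Taking $p=x/\|x\|$ in (8) gives $\|x\|\le\beta\mu S$. By Lemma 3, if a solution does not vanish on $[t',t'']$, then
$$\|x(t'')\|\le\beta\,\mu(t',x(t'))\,S(t',x(t')). \tag{14}$$
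By Lemma 2(4), the right side tends to zero with $x(t')$, uniformly in $t'$. A solution therefore cannot leave the origin: otherwise, we could let $t'$ decrease to its last zero before $t''$ and obtain $x(t'')=0$. Inequality (14) now gives boundedness, global existence and uniform stability. Since concatenations of solutions are solutions, they form a causal controller.

Put $S_1=S(t_1,\xi)$ and $\mu_1=\mu(t_1,\xi)$. As long as $x(t)\neq0$, Lemma 3 gives
$$0<S(t,x(t))\le S_1-(t-t_1),\qquad |u(t)|\le L+\mu_1.$$
So the origin is reached by time $t_1+S_1$. Afterwards, $u=-\delta$ almost everywhere. Hence $T(\xi,t_1)\le S_1\le T_c$ and $E(\xi,t_1)\le L+\mu_1$.

*Lower bounds.* If all solutions vanished at $t_1+s$ for some $s<S_1$, Lemma 4 would give $\xi\in\mathcal C_{\mu_1}(s)$. This is impossible, because any $p\in N(t_1,\xi)$ has $p^T\xi=h_{\mu_1}(S_1,p)>h_{\mu_1}(s,p)$. So $T(\xi,t_1)=S_1$.

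Next, take any causal controller started from $\xi\neq0$ at time $t_1$ that has settling time at most $S_1$, obeys $|u|\le L+H(x)$, and has finite effort $L+m$. Lemma 1 gives $m>0$. Lemma 4 gives $\xi\in\mathcal C_m(S_1)$, that is, $m\ge\mu_1$. Applied to (10), this completes item 2. With $t_1=t_0$, it proves item 3 for $x_0\ne0$. For $x_0=0$, item 3 is (6).

*Item 4.* We have $S(t_0,x_0)=T_c$ and
$$m\int_0^{T_c-T_f}|\pi_p|\le h_m(T_c,p)\le m\int_0^{T_c}|\pi_p|.$$
This gives the first two inequalities in (13). For the third, expand $\pi_p$ in the Legendre polynomials $P_0,\dots,P_{n-1}$ of $[0,T_c]$. They satisfy $|P_k|\le1$ and $\int_0^{T_c}P_k^2=T_c/(2k+1)$, which yields the Nikolskii-type bound
$$\max_{[0,T_c]}|\pi_p|\le\sum_{k=0}^{n-1}\frac{2k+1}{T_c}\int_0^{T_c}|\pi_p|=\frac{n^2}{T_c}\int_0^{T_c}|\pi_p|.$$
Therefore $\int_0^{T_c-T_f}|\pi_p|\ge(1-n^2T_f/T_c)\int_0^{T_c}|\pi_p|$, and (3) finishes the proof. ∎

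**Remark 1.** For $t\ge t_c$, the law (10) is autonomous, with amplitude $L+H(x)$, settling time $\theta(x)$ and least *UBST* $T_f$. Thus (10) can be viewed as a non-autonomous redesign of this law, which never exceeds its amplitude and has the least effort among all such redesigns. Unlike [1], we construct the autonomous law rather than start from an arbitrary one.

**Remark 2.** The proofs of items 1–3 use only that, for $p\ne0$, $\pi_p$ is analytic and vanishes at $0$ to order at most $n-1$. These items therefore hold for every controllable single-input pair $(A,B)$, with $p^TB$ in place of $p_n$.

**Corollary 1.** *Under Assumption 1, the controller (10) has the following properties.*

1. *If $\varepsilon>0$ and $T_f\le\varepsilon T_c/((1+\varepsilon)n^2)$, then*
$$E(x_0,t_0)\le L+(1+\varepsilon)M(x_0,T_c)\qquad\text{for all }x_0\in\mathbb R^n. \tag{15}$$
2. *If $M(x_0,T_c)\le w(0)$, then (6) holds with equality.*
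3. *For every $\xi$, $\ E(\rho\xi,t_0)/\rho\to M(\xi,T_c-T_f)$ as $\rho\to\infty$.*
4. *If $L=0$, every solution with $x(t_0)\ne0$ first reaches the origin at $t_c$.*

*Proof.* Item 1 follows from (13). Item 2 holds because $w_m\equiv m$ for $m\le w(0)$.

For item 3, the upper bound is in (13). For the lower bound, fix $p\ne0$ and $d\in(0,T_f)$. With $\mu=\mu(t_0,\rho\xi)$, we have
$$\rho\,p^T\xi\le h_\mu(T_c,p)\le\mu\int_0^{T_c-d}|\pi_p|+w(d)\int_0^{T_c}|\pi_p|.$$
Divide by $\rho$, let $\rho\to\infty$ and then $d\uparrow T_f$, and maximize over $p$.

For item 4, when $L=0$ a single solution is itself a causal controller. The lower bound on the settling time in the proof of Theorem 1 applies to it. ∎

By item 3, for large initial states the bounded gain costs exactly as much effort as shortening the horizon by $T_f$. We now show that every bounded-gain controller suffers a loss of this kind.

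**Lemma 5.** *Let $c>0$, $c'=2L+c$ and $\Lambda>\max\{1,c'\}$. Suppose that a causal controller has $T(x_0,t_0)\le T_c$ for all $x_0$, and that its responses satisfy*
$$|u|\le L+c+\sum_{i=1}^n\Lambda^{n-i+1}|x_i|\qquad\text{whenever }\|x\|\le1.$$
*Then*
$$\liminf_{\rho\to\infty}\frac{E(\rho e_1,t_0)-L}{M(\rho e_1,T_c)}\ge1+\frac{n\log(\Lambda/c')}{2\Lambda T_c}.$$

*Proof.* Put $d=\log(\Lambda/c')/(2\Lambda)$ and $V=\sum_i\Lambda^{n-i}|x_i|$, so that $V\ge\|x\|$. While $\|x\|\le1$, we have $|\dot V|\le c'+2\Lambda V$ almost everywhere. Integrating backward from $V(t_c)=0$ gives
$$V(t_c-s)\le\frac{c'}{2\Lambda}\big(e^{2\Lambda s}-1\big)<\frac12\qquad\text{for }0\le s\le\min\{d,T_c\}.$$
In particular, the restriction $\|x\|\le1$ stays valid on this whole interval. Since the estimate holds for every $x_0$, we must have $d<T_c$.

Let $s=T_c-d$, and let $p$ attain the maximum defining $M(e_1,s)$. Take $x_0=\rho e_1$ and $\delta(t_0+r)=L\operatorname{sign}\pi_p(r)$. Since $\|x(t_0+s)\|\le1$, formula (2) gives
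$$\rho\,p^Te_1\le\|e^{-A^Ts}p\|+\big(E(\rho e_1,t_0)-L\big)\int_0^s|\pi_p|.$$
By (4), the lower limit in the statement is at least $M(e_1,s)/M(e_1,T_c)=(1-d/T_c)^{-n}\ge1+nd/T_c$. ∎

**Corollary 2.** *Consider a causal controller with $T(x_0,t_0)\le T_c$ for all $x_0$.*

1. *If it has bounded gain, then it does not satisfy (15) with $\varepsilon=0$.*
2. *If it is an autonomous static feedback (measurable and locally bounded, with its Filippov solutions as responses), then $E(x_0,t_0)/(1+\|x_0\|)$ is unbounded. Hence (15) fails for every $\varepsilon$.*

*Proof.* For item 1, apply Lemma 5 with $c=1+\sup_{\|x\|\le1}G(x)$ and $\Lambda=2c'$.

For item 2, suppose that $E(x_0,t_0)\le C(1+\|x_0\|)$ for all $x_0$. The part of a response after any time $t'$ is, up to a time shift, a response from $x(t')$. So $|u(t)|\le C(1+\|x(t')\|)$ for almost all $t\ge t'$. Letting $t'$ range over the rationals gives $|u(t)|\le C(1+\|x(t)\|)$ almost everywhere. Grönwall's inequality, applied backward from $x(t_c)=0$, then bounds $\|x_0\|$ by a constant. This is absurd, since $x_0$ is arbitrary. ∎

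**Remark 3.** Before the deadline, the controller of [1] has the form $u=k(t)^n\upsilon(\Omega(t)^{-1}x)$, where $\Omega=\operatorname{diag}(1,k,\dots,k^{n-1})$ and the gain $k(t)$ is positive and increasing. If $k$ is bounded, the same Grönwall argument shows that $\upsilon$ cannot have linear growth. So the input commanded at $t_0$ is not $O(1+\|x_0\|)$, whereas the bound (15) is.

The next theorem measures how much gain a given $\varepsilon$ requires. It uses the weights of the controller in Remark 3, with a gain that depends on the state.

**Theorem 2.** *Let $c>0$, and let $\kappa:\mathbb R_+\to(0,\infty)$ be nondecreasing with $\int_1^\infty\frac{dr}{r\kappa(r)}<\infty$. Let $\varepsilon^*(K)$ be the infimum of the $\varepsilon\ge0$ for which some causal controller has $T(x_0,t_0)\le T_c$ for all $x_0$, satisfies (15), and obeys*
$$|u|\le L+c+\sum_{i=1}^n\big(K\kappa(\|x\|)\big)^{n-i+1}|x_i|. \tag{16}$$
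*There are positive constants $c_-,c_+,K_0$, depending only on $n,L,T_c,c$ and $\kappa$, such that*
$$c_-\frac{\log K}{K}\le\varepsilon^*(K)\le c_+\frac{\log K}{K}\qquad\text{for }K\ge K_0.$$
*The upper bound is achieved by a controller of the form (10).*

*Proof.* The lower bound is Lemma 5 with $\Lambda=K\kappa(1)$.

For the upper bound, we first note that, for any $w$ satisfying Assumption 1,
$$w(\theta(x)-\ell)\le M(x,\ell)\qquad\text{for }0<\ell\le\theta(x). \tag{17}$$
Indeed, some unit vector $p$ has $p^Tx=h_\infty(\theta(x),p)\ge w(\theta(x)-\ell)\int_0^\ell|\pi_p|$.

*Choice of $w$.* Put $W_j=c\,2^{j-2}$ for $j\ge0$. Let $J$ be the least positive integer such that
$$\Big(\frac{4C_n}{Kj^2}\Big)^nW_j\ge nC_n2^{j/2}\qquad\text{for all }j>J.$$
Then $J=O(\log K)$. Define
$$a_j=\begin{cases}1/\kappa(0),&j\le J,\\ \max\{j^{-2},\,1/\kappa(2^{j/2})\},&j>J,\end{cases}\qquad \ell_j=\frac{4C_na_j}{K},\qquad s_j=\sum_{i<j}\ell_i.$$
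By the choice of $J$,
$$\ell_j^nW_j\ge nC_n2^{j/2}\qquad\text{for }j>J. \tag{18}$$
The integral condition on $\kappa$ gives $\sum_j1/\kappa(2^{j/2})<\infty$. Hence $T_f:=\sum_j\ell_j=O(\log K/K)$. Take $K$ so large that $T_f\le\min\{1,T_c/(2n^2)\}$.

Let $w$ be piecewise linear with $w(s_j)=W_j$. The integral in (7) over $[s_j,s_{j+1}]$ is at least $\ell_j^nW_j/n$, so Assumption 1 holds by (18). By (13), the controller (10) satisfies (15) with $\varepsilon=2n^2T_f/T_c=O(\log K/K)$.

*Verification of (16).* If $\theta(x)\le s_2$, then $H(x)\le W_2=c$. Otherwise, $s_{j+1}\le\theta(x)\le s_{j+2}$ for some $j$. Then (17) with $\ell=\ell_j$, together with (4), gives
$$W_j\le C_n\sum_{i=1}^n\ell_j^{-(n-i+1)}|x_i|\le nC_n\ell_j^{-n}\|x\|.$$
If $j>J$, this and (18) imply $\|x\|\ge2^{j/2}$. So, whether or not $j>J$, we have $\kappa(\|x\|)\ge1/a_j$, that is, $4C_n/\ell_j\le K\kappa(\|x\|)$. Since $4C_n\ge1$,
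$$H(x)\le4W_j\le\sum_{i=1}^n(4C_n/\ell_j)^{n-i+1}|x_i|\le\sum_{i=1}^n\big(K\kappa(\|x\|)\big)^{n-i+1}|x_i|.$$
Item 1 of Theorem 1 now gives (16). ∎

Finally, the bounded gain gives robustness to small measurement noise on bounded sets of initial states.

**Proposition 1.** *Let Assumption 1 hold. For all $R,\zeta>0$ there is $\nu>0$ with the following property. If $u(t)\in U(t,x(t)+e(t))$ with $\|e(t)\|\le\nu$, and $\|x(t_0)\|\le R$, then $\|x(t)\|\le\zeta$ for all $t\ge t_c$.*

*Proof.* We use the following standard fact [19, §8]. Let $F$ be upper semicontinuous with nonempty compact convex values. Suppose that the solutions of $\dot x\in F(t,x)$ starting in a compact set $X$ are uniformly bounded on a compact time interval. Then, for every $\zeta'>0$, every solution starting in $X$ with small enough errors in the argument and in the value of $F$ stays, on that interval, within $\zeta'$ of an exact solution starting in $X$.

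Take $F(t,x)=Ax+B\,(U(t,x)+[-L,L])$. By Theorem 1, there is $\zeta'\in(0,\zeta/2)$ such that exact solutions starting in the ball of radius $\zeta'$ stay in the ball of radius $\zeta/2$. Applying the fact on $[t_0,t_c]$ gives $\|x(t_c)\|\le\zeta'$ for small $\nu$.

For $t\ge t_c$, the map $F$ does not depend on $t$, and exact solutions vanish after time $T_f$. Apply the fact once more, on an interval of length $T_f$. For small $\nu$, a noisy solution starting in the ball of radius $\zeta'$ stays in the ball of radius $\zeta$ and ends in the ball of radius $\zeta'$. Repeating this on consecutive intervals, with the same $\nu$, proves the claim. ∎

## 4. Examples: Bounded-gain controllers with explicit effort bounds

In both examples we use
$$w(s)=c\Big(\frac{T_f}{T_f-s}\Big)^k,\qquad c>0,\quad k>n. \tag{19}$$

**Corollary 3.** *With (19), $H(x)=O(\|x\|^{k/(k-n)})$ as $\|x\|\to\infty$. Hence, for all $\varepsilon>0$ and $q>1$, some controller (10) satisfies both (15) and $|u|\le C(1+\|x\|^q)$ for a constant $C$.*

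*Proof.* For large $\|x\|$ we have $\theta(x)\ge T_f/2$. Take $\ell=T_f-\theta(x)$ in (17). By (4), $2^{-k}H(x)\le C'\ell^{-n}\|x\|$ for a constant $C'$. Since $\ell^{-n}$ is a constant multiple of $H(x)^{n/k}$, the first claim follows. For the second, choose $k$ large and $T_f$ as in Corollary 1. ∎

**Example 1.** Let $n=1$ and $k=2$. Then $\sigma=\operatorname{sign}x$, and direct integration gives
$$\theta(x)=\frac{T_f|x|}{|x|+cT_f},\qquad H(x)=c\Big(1+\frac{|x|}{cT_f}\Big)^2.$$
If $0<|x|\le cS$, then $\mu=|x|/S$. If $|x|>cS$, then $\mu$ is the unique root in $(c,H(x)]$ of
$$\mu S-T_f\big(\sqrt\mu-\sqrt c\big)^2=|x|,$$
an equation of degree at most two in $\sqrt\mu$.

Take $T_c=10$, $T_f=c=1$ and $x_0=1000$. The autonomous law of Remark 1 has effort $L+1001^2$. The controller (10) obeys the same state-dependent bound and has effort approximately $L+108.9$. By (6), no causal controller meets the deadline with effort below $L+100$.

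**Example 2.** The Korkin–Zolotarev theorem states that the least $L^1$ norm on $[0,s]$ of a monic polynomial of degree $n-1$ is $4^{1-n}s^n$. By (3),
$$M(\rho e_1,s)=4^{n-1}(n-1)!\,|\rho|\,s^{-n}.$$
For three integrators with $T_c=10$ and $T_f=0.2$, inequality (13) gives
$$L+0.032\,|\rho|\le E(\rho e_1,t_0)\le L+0.034\,|\rho|\qquad\text{for every }\rho\in\mathbb R.$$
The left side is also a lower bound for every causal controller that meets the deadline.

**Remark 4.** For $n\ge2$, the law (10) is implicit. For $x\neq0$, we have $x\in\mathcal C_m(s)$ if and only if $\min\{h_m(s,p):p^Tx=1\}\ge1$. So $\theta$ and $\mu$ can be found by bisection, solving at each step a convex problem in $n-1$ variables. The minimizers at $(m,s)=(\mu,S)$ determine $\sigma$.

## 5. Conclusion

For a chain of integrators with a matched disturbance of known bound, one memoryless state feedback can combine a bounded gain, a worst-case settling time equal to $T_c$, and a peak input within any factor $1+\varepsilon$ of the minimum from every initial state. This feedback is exactly optimal under its own state-dependent input bound. The factor cannot be lowered to $1$ with bounded gain, and no finite factor is possible with autonomous static feedback. Under the gain constraint (16), the infimal excess is of order $\log K/K$.

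We have not determined the sharp constant in this rate. Multi-input plants, other measures of effort such as energy, and noise bounds that are uniform in the initial state are also left open.

## References

[1] D. Gómez-Gutiérrez, On the design of non-autonomous fixed-time controllers with a predefined upper bound of the settling time, *Int. J. Robust Nonlinear Control* (2020), doi:10.1002/rnc.4976; arXiv:2004.13942.

[2] A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, *IEEE Trans. Automat. Control* 57 (2012), 2106–2110.

[3] Y. Chitour, R. Ushirobira, Stabilization for a perturbed chain of integrators in prescribed time, arXiv:1908.06782.

[4] Y. Song, Y. Wang, J. Holloway, M. Krstić, Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time, *Automatica* 83 (2017), 243–251.

[5] R. Aldana-López, R. Seeber, H. Haimovich, D. Gómez-Gutiérrez, On inherent limitations in robustness and performance for a class of prescribed-time algorithms, *Automatica* 158 (2023), 111284.

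[6] R. Aldana-López, R. Seeber, H. Haimovich, D. Gómez-Gutiérrez, Designing controllers with predefined convergence-time bound using bounded time-varying gains, in *Sliding-Mode Control and Variable-Structure Systems*, Springer, 2023.

[7] Y. Orlov, Time space deformation approach to prescribed-time stabilization: Synergy of time-varying and non-Lipschitz feedback designs, *Automatica* 144 (2022), 110485.

[8] A. Polyakov, M. Krstić, Fixed-time stabilization with a prescribed constant settling time by static feedback for delay-free and input delay systems, arXiv:2307.01621.

[9] H. M. Becerra, C. R. Vázquez, G. Arechavaleta, J. Delfin, Predefined-time convergence control for high-order integrator systems using time base generators, *IEEE Trans. Control Syst. Technol.* 26 (2018).

[10] Y. Ding, B. Zhou, K.-K. Zhang, W. Michiels, Strong prescribed-time stabilization of uncertain nonlinear systems by periodic delayed feedback, *IEEE Trans. Automat. Control* 69 (2024), 4072–4079.

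[11] Y. Ding, B. Zhou, Exact prescribed-time control based on simple harmonic motion: Stability analysis and nonsingular sliding mode stabilization, arXiv:2608.01952.

[12] Q. Xie, B. Zhou, Semi-global exact prescribed-time stabilization of linear systems by bounded linear time-varying feedback, arXiv:2609.07281.

[13] O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs, arXiv:2610.17484.

[14] L. W. Neustadt, Minimum effort control systems, *J. SIAM Control* 1 (1962).

[15] V. I. Korobov, A general approach to the solution of the bounded control synthesis problem in a controllability problem, *Mat. Sb.* 109 (1979).

[16] N. N. Krasovskii, A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[17] S. A. Ganebny, S. S. Kumkov, V. S. Patsko, Control design in problems with an unknown level of dynamic disturbance, *J. Appl. Math. Mech.* 70 (2006).

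[18] F. Dinuzzo, A. Ferrara, Higher order sliding mode controllers with optimal reaching, *IEEE Trans. Automat. Control* 54 (2009).

[19] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
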